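# Hidden Convex Feasible Sets: When Curvature Does Not Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set is hidden convex if increasing transformations of the individual variables make it convex. We ask when this follows from the directions of monotonicity of the constraints, whatever their curvature. Suppose that a subset of a box is defined by finitely many $C^2$ inequalities, each involving at most two variables and having nonvanishing partial derivatives in them. If the set has interior points, it is hidden convex exactly when it is the closure of a connected open set. For connected feasible sets satisfying the Mangasarian–Fromovitz condition, we determine all families of monotonicity types that guarantee hidden convexity. In the plane, we give an exact pointwise criterion for strong convexification of a $C^2$ function on a rectangle by separable and range transformations. We also decide, without smoothness assumptions, which Jordan curves meeting each axis-parallel line at most twice bound hidden convex sets.

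**Key words:** Convexification, Global optimization, Hidden convexity, Monotone constraints, Separable transformation

## 1. Introduction

This paper concerns the problem

$$\min\ g_0(x)\quad\text{s.t.}\quad x\in K=\{x\in X\mid g_k(x)\le 0,\ k=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is a compact box and the $g_k$ are $C^2$ near $X$.

Li, Wu, Lee, Yang and Zhang [10] studied when a separable substitution $x_i=t_i(y_i)$ turns (1) into a convex program. If all the functions increase at a positive rate in every variable, their condition always holds. If the functions disagree about the direction of monotonicity, the condition compares Hessian eigenvalues with first derivatives. It is natural to ask which disagreements really make curvature an obstacle.

Convexification of monotone problems was developed in [12], and further sufficient conditions were given in [14]. For general changes of variables, Boumal, Criscitiello and Rebjock [2] obtained normal forms for unconstrained Polyak–Łojasiewicz functions. Fatkhullin, He, Lan and Wolf [5] gave algorithms for constrained problems that are assumed to have a convex reformulation. The closest geometric work known to us is that of Albert et al. [1], who characterized the finite planar point patterns that can be put in convex position while preserving both coordinate orders. Discrete relatives of our two-variable systems appear in [4].

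Our goal is to answer the question for the feasible set, allowing constraints to be replaced by equivalent ones. A function has *type* $(p,q)$ if it depends on $p+q\ge1$ variables, and throughout $X$ its partial derivatives are positive in $p$ of them and negative in the other $q$. We prove the following.

- If every constraint has a type with $p+q\le2$ and $K$ has interior points, then $K$ can be convexified if and only if it is the closure of a connected open set (Theorem 3.1). The numbers $n$ and $m$ and the pattern of shared variables are arbitrary.
- Exactly three maximal families of types guarantee that every connected feasible set satisfying the Mangasarian–Fromovitz condition can be convexified (Theorem 3.3).
- A $C^2$ function on a rectangle can be made strongly convex by separable and range transformations exactly when a pointwise condition holds (Theorem 4.1). The condition is insufficient in three variables.
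- For a Jordan curve meeting each axis-parallel line at most twice, the only obstruction to convexifying its region is a minimal Cantor set of an associated circle map that avoids the four extreme points (Theorem 4.2).

The transformations in the first two results are homeomorphisms on the bounding box of $K$ and $C^2$ diffeomorphisms on its interior. Unlike those of [10], they may be singular on its boundary.

Section 2 constructs the transformation. Section 3 applies it to (1) and proves the classification. Section 4 treats the plane, and Section 5 concludes.

## 2. Convexification by Marginal Distributions

DEFINITION. A compact set $K\subset\mathbb R^n$ is *hidden convex* if there are continuous strictly increasing functions $\psi_i$ such that $\psi(K)$ is convex, where $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$. It is *solid* if it is the closure of a nonempty connected open set.

A hidden convex set with interior points is solid, because a convex body is. For solid $K$, let $Q=\prod_i(\alpha_i,\beta_i)$ be the interior of the smallest box containing $K$. Let $Q_{ij}$ be its projection on the variables $x_i,x_j$.

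Given continuous functions $\phi_i$, define $\psi_i$ by $\psi_i'=\exp(-\int\phi_i)$ and put $t=\psi^{-1}$. Then $t_i''/(t_i')^2=\phi_i\circ t_i$. As computed in [10],

$$\nabla^2(g\circ t)=AM_gA,\qquad A=\operatorname{diag}(t_i'),\qquad M_g=\nabla^2g+\operatorname{diag}(\phi_i\,\partial_ig).\tag{2}$$

We use Tietze's theorem [13, Part IV]: a connected open subset of $\mathbb R^n$ is convex if, near each boundary point, it lies on one side of a hyperplane through that point.

LEMMA 2.1. *Let $K$ be solid, and let each $\phi_i$ be continuous and nondecreasing on $(\alpha_i,\beta_i)$. Suppose that near each $x\in\partial K\cap Q$ there is a $C^2$ function $g$ of some of the variables such that $g\le0$ on $K$, $g(x)=0$ and $\nabla g(x)\ne0$. Suppose also that $M_g(x)$, as a form in those variables, is positive definite on $\nabla g(x)^\perp$. Then $\psi$ extends to a homeomorphism on $\bar Q$, and $\psi(K)$ is convex.*

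*Proof.* Since $\phi_i$ is nondecreasing, $\psi_i'$ is bounded, so $\psi_i$ extends to the closed interval. For $x\in\partial K\cap Q$, formula (2) shows that $\exp(p\,g\circ t)$ is convex near $\psi(x)$ when $p$ is large. Hence $\psi(K)$ has a local supporting hyperplane there. At all other boundary points a face of $\psi(\bar Q)$ supports it. Apply Tietze's theorem to $\psi(\operatorname{int}K)$ and take the closure. □

Let $\mu$ be the uniform probability measure on the solid set $K$, and set

$$r_i(s)=\int\operatorname{sgn}(s-z_i)\,d\mu(z).$$

This is an increasing homeomorphism of $[\alpha_i,\beta_i]$ onto $[-1,1]$.

LEMMA 2.2. *Let $\xi\in Q_{ij}$ and $\epsilon_i,\epsilon_j\in\{-1,1\}$. If the open quadrant*

$$\{z\mid \epsilon_i(z_i-\xi_i)>0,\ \epsilon_j(z_j-\xi_j)>0\}\tag{3}$$

*misses $K$, then $\epsilon_ir_i(\xi_i)+\epsilon_jr_j(\xi_j)>0$.*

*Proof.* The sum is twice the measure of the opposite quadrant minus twice the measure of (3). It is therefore nonnegative. If it vanishes, $\operatorname{int}K$ misses the closures of both quadrants. Being connected, it then lies in one of the two remaining open quadrants. This contradicts $\alpha_i<\xi_i<\beta_i$. □

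LEMMA 2.3. *Let $\delta:[0,1)\to(0,\infty)$ be nonincreasing and $C:[0,1)\to[1,\infty)$ nondecreasing. There is a continuous increasing odd function $\Theta$ on $(-1,1)$ such that*

$$\Theta(a)\ge C(a)\,(1+\Theta(b))\qquad\text{whenever }0\le b\le a-\delta(a).$$

*Proof.* We may assume $\delta(a)\le1-a$. For $a\ge0$, put

$$1+\Theta(a)=\exp\int_0^a\frac{\log(2C(\hat s))}{\delta(\hat s)}\,ds,\qquad \hat s=\frac{1+s}{2}.$$

If $a-\delta(a)\le s\le a$, then $\hat s\ge a$, so the integrand is at least $\log(2C(a))/\delta(a)$. Thus $1+\Theta(a)\ge2C(a)(1+\Theta(b))$, which gives the assertion. □

DEFINITION. A *wall* of $K$ is a relatively closed subset $F$ of some $Q_{ij}$, together with a $C^2$ function $g(x_i,x_j)$ defined near $F$, such that at each $\xi\in F$:

1. $g(\xi)=0$, and $\nu_i=\partial_ig(\xi)$ and $\nu_j=\partial_jg(\xi)$ are nonzero;
2. $g(z_i,z_j)\le0$ for all $z\in K$ with $(z_i,z_j)$ near $\xi$;
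3. the quadrant (3) with $\epsilon_i=\operatorname{sgn}\nu_i$ and $\epsilon_j=\operatorname{sgn}\nu_j$ misses $K$.

At a wall point, $\nabla g^\perp$ is spanned by $v=(1/\nu_i,-1/\nu_j)$, and

$$v^TM_gv=\kappa+\frac{\phi_i(\xi_i)}{\nu_i}+\frac{\phi_j(\xi_j)}{\nu_j},\qquad \kappa=v^T\nabla^2g\,v.\tag{4}$$

THEOREM 2.1. *Let $K$ be solid. Suppose that there are finitely many walls such that every point of $\partial K\cap Q$ projects into one of them. Then $K$ is hidden convex, and $\psi$ can be taken to be a $C^2$ diffeomorphism on $Q$.*

*Proof.* At a wall point, let $a$ be the larger and $a'$ the smaller of $\epsilon_ir_i(\xi_i)$ and $\epsilon_jr_j(\xi_j)$. Lemma 2.2 gives $a+a'>0$, and hence $|a'|\le a<1$. For each $s<1$, the wall points with $a\le s$ therefore form a compact set.

Consequently there are a nonincreasing function $\delta>0$ and a nondecreasing function $L\ge1$ such that, at every wall point,

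$$a+a'\ge2\delta(a),\qquad |\kappa|,\ |\nu_i|^{\pm1},\ |\nu_j|^{\pm1}\le L(a).$$

Apply Lemma 2.3 with $C=2L^2$, and take

$$\phi_i=\Theta\circ r_i,\qquad i=1,\dots,n.$$

Because $\Theta$ is odd, $\phi_i/\nu_i=\Theta(\epsilon_ir_i)/|\nu_i|$. The number $b=\max\{-a',0\}$ satisfies $b\le a-\delta(a)$. Hence (4) is at least

$$-L(a)+\frac{\Theta(a)}{L(a)}-L(a)\Theta(b)\ \ge\ L(a)(1+\Theta(b))>0.$$

Lemma 2.1 completes the proof. □

## 3. Equivalent Convex Feasible Sets

In this section $K$ is the feasible set of (1), assumed nonempty.

THEOREM 3.1. *Suppose that every constraint has a type $(p,q)$ with $p+q\le2$, and that $K$ has interior points. Then $K$ is hidden convex if and only if it is solid.*

*Proof.* Necessity was noted above. Suppose that $K$ is solid. Some constraint is active at each point of $\partial K\cap Q$. It cannot involve just one variable, since $K$ would then lie on one side of a coordinate hyperplane meeting $Q$. For each two-variable constraint, its zero set in $Q_{ij}$ is a wall, because $g_k>0$ on the part of (3) lying in $X$. Theorem 2.1 applies. □

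*Remark 3.1.* The set $K$ is the intersection of the cylinders over its planar coordinate projections. So $\psi(K)$ is again described by two-variable constraints, now convex. If $g_0$ is a strictly monotone function of one variable, (1) is equivalent to minimizing a linear function over $\psi(K)$. Arbitrary objectives cannot be included, since a linear function can have several strict local minima under one constraint of type $(2,0)$.

EXAMPLE 3.1. The set

$$\{x\in[1,5]^2\mid x_1+\tfrac12\sin x_1-1\le x_2\le x_1+1\}$$

is solid, hence hidden convex. The logarithmic transformations singled out in [10] have constant $\phi_i$, and none of them convexifies it. Indeed, by (4), the upper boundary would require $\phi_2\ge\phi_1$, while the lower boundary at $x_1=\pi/2$ would require $\phi_1-\phi_2\ge\frac12$.

The two constraint functions have sum $\frac12\sin x_1-2$, so no separable transformation makes both functions convex. The freedom to replace constraints is therefore essential.

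We call $K$ *regular* if the Mangasarian–Fromovitz condition holds: at each point of $K$, some direction has negative inner product with the gradients of all active constraints, including the bounds.

A regular connected set is solid. To see this, note that near each boundary point it is, in suitable coordinates, the epigraph of a continuous function. The closures of the components of $\operatorname{int}K$ are therefore disjoint, relatively open, and cover $K$.

THEOREM 3.2. *Suppose that every constraint has type $(1,1)$, $(0,1)$ or $(p,0)$ for some $p\ge1$. If $K$ is regular and connected, it is hidden convex. If $g_0$ has a type $(p,0)$, the same transformation can be chosen to make $g_0$ convex.*

*Proof.* Each constraint is preserved under coordinatewise minima, so $\alpha=(\alpha_1,\dots,\alpha_n)\in K$. A Mangasarian–Fromovitz direction at $\alpha$ points into $\operatorname{int}K$, so its entries are positive. Scale the variables to make it $(1,\dots,1)$.

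Each constraint of type $(1,1)$ gives a wall, as in Theorem 3.1. Label its variables so that $\nu_i>0>\nu_j$. At a wall point put

$$a=\frac{1+r_i(\xi_i)}2,\qquad b=\frac{1+r_j(\xi_j)}2.$$

Lemma 2.2 gives $a>b$. A single constant $L\ge1$ bounds $|\kappa|$, $|\nu_i|^{\pm1}$ and $|\nu_j|^{\pm1}$ on all these walls.

If the constraint is active at $\alpha$, then $\nu_i<|\nu_j|$ there. Otherwise its wall stays away from $(\alpha_i,\alpha_j)$. Hence there is $\eta>0$ such that

$$\frac1{\nu_i}-\frac1{|\nu_j|}\ge\eta\qquad\text{at all wall points with }a\le\eta.$$

For $s<1$, the difference $a-b$ has a positive lower bound $\delta(s)$ on the wall points with $\eta\le a\le s$. This is immediate when $b\le\eta/2$, and follows by compactness when $b\ge\eta/2$. Take $\delta$ nonincreasing, apply Lemma 2.3 with $C=2L^2$, and put

$$\phi_i=N\left(1+\Theta\left(\frac{1+r_i}{2}\right)\right).$$

Then (4) is at least $-L+N\eta$ when $a\le\eta$, and at least $-L+NL$ otherwise. Both bounds are positive for large $N$.

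For a function $g$ of type $(p,0)$ we have $M_g\succeq\nabla^2g+N\operatorname{diag}(\partial_ig)$. For large $N$ this is positive definite in the variables of $g$, as in [10]. Constraints of type $(0,1)$ are inactive in $Q$. Lemma 2.1 and (2) now give both assertions. □

Define three families of types:

$$\mathcal B=\{(p,q)\mid p+q\le2\},\qquad \mathcal P=\{(p,0)\mid p\ge1\}\cup\{(1,1),(0,1)\},$$

$$\mathcal N=\{(q,p)\mid(p,q)\in\mathcal P\}.$$

In Boolean constraint satisfaction, the corresponding clause shapes are called bijunctive and IHS-B [3].

THEOREM 3.3. *For a set $\mathcal T$ of types, the following are equivalent.*

(i) *In every dimension, every regular connected feasible set with constraint types in $\mathcal T$ is hidden convex.*

(ii) *The same holds for those feasible sets which, in addition, meet every box in a connected or empty set.*

(iii) *$\mathcal T$ is contained in $\mathcal B$, $\mathcal P$ or $\mathcal N$.*

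*Proof.* Theorems 3.1 and 3.2, together with the reflection $x\mapsto-x$, show that (iii) implies (i). Clearly (i) implies (ii).

Suppose that (iii) fails. Up to reflection, one of the following occurs:

- (a) $\mathcal T$ contains $(p,q)$ with $p\ge2$ and $q\ge1$;
- (b) $\mathcal T$ contains $(p,0)$ and $(0,q)$ with $p\ge3$ and $q\ge2$.

Let $h(x)=x-x^2$, and take $|x|\le\frac14$, $|y|\le1$ and $z,w\in[-3,1]$. In case (a), use the system

$$h(x)-y+z\le0,\qquad y-x+w\le0,\qquad z+w+1\le0.\tag{5}$$

In case (b), add $x',y'\in[-2,2]$ and use

$$\begin{gathered}h(x)+y+z\le0,\qquad x'+y'+w\le0,\qquad z+w+1\le0,\\ -x-x'\le0,\qquad -y-y'\le0.\end{gathered}\tag{6}$$

Bring each constraint to a required type by adding or subtracting new variables, each used only once. If there are $N$ such variables, let each range over $[-1/N,1/N]$.

*The resulting set is regular.* Let $c$ be the point with $z=w=-2$, $x'=y'=\frac12$ and all other coordinates zero. It satisfies every constraint and bound strictly. At a feasible point $\xi$, the direction $c-\xi$ therefore decreases every active linear constraint. If the nonlinear constraint $g_1$ is active, then

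$$\nabla g_1(\xi)^T(c-\xi)=g_1(c)+x^2=-2+x^2<0.$$

*Its intersection with any box is connected or empty.* Move $z$, $w$ and the new variables to those ends of their intervals in the box that decrease the constraints. This preserves feasibility, so it suffices to treat the resulting slice.

In case (a), a nonempty slice is the intersection of a rectangle with a band

$$h(x)+c_1\le y\le x+c_2.$$

Here $c_1\le c_2$, by the third constraint and because the absolute values of the new variables sum to at most one. In case (b), the fibres in $(x',y')$ are convex, and eliminating these variables leaves a set of the same form with $y$ replaced by $-y$.

Both edges of the band are increasing. Its intersection with a rectangle therefore projects onto an interval and has intervals as fibres. A compact set with connected projection and connected fibres is connected, which settles both cases.

*The set is not hidden convex.* Fixing variables and projecting along coordinates both preserve hidden convexity. Set the new variables to zero. Projecting (6) along $x',y'$ gives (5) with $y$ reflected, so only (5) needs attention.

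Its slices at $(z,w)=(0,-2)$ and $(-2,0)$ are $\{y\ge h(x)\}$ and $\{y\le x\}$. A convexifying map would make $\psi_2\circ h\circ\psi_1^{-1}$ convex and $\psi_2\circ\psi_1^{-1}$ concave. Their difference would be convex, zero at the interior point $\psi_1(0)$, and negative elsewhere. This is impossible, so (ii) fails. □

## 4. The Hidden Convex Planar Problem

For two variables we can go further in two directions. We first convexify a whole function, and then drop smoothness for a single set.

Consider the condition

$$v^T\nabla^2f(x)\,v>0\quad\text{whenever }x\in X,\ v\ne0,\ \text{and }v_i\,\partial_if(x)=0\text{ for every }i.\tag{7}$$

It places no restriction on the Hessian where all partial derivatives are nonzero.

THEOREM 4.1. *Let $f$ be $C^2$ near a compact rectangle $X\subset\mathbb R^2$. There are a separable $C^2$ diffeomorphism $t$ of a closed rectangle onto $X$ and a number $p>0$ such that $\exp(p\,f\circ t)$ has positive definite Hessian everywhere if and only if (7) holds.*

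*Proof.* By (2), the required property is

$$M_f+p\nabla f\nabla f^T\succ0\quad\text{on }X.$$

Evaluating this on the vectors in (7) proves necessity.

Assume (7), and let

$$Z=\{(x,v)\mid x\in X,\ |v|=1,\ \nabla f(x)^Tv=0\}.$$

By compactness, it suffices to find continuous $\phi_1,\phi_2$ with $v^TM_fv>0$ on $Z$. Suppose that there are none. Separating the affine family of these functions from the open cone of positive functions in $C(Z)$ gives a probability measure $\lambda$ with

$$\int v^T\nabla^2f\,v\,d\lambda\le0,\qquad \int\phi(x_i)\,\partial_if\,v_i^2\,d\lambda=0\tag{8}$$

for $i=1,2$ and all continuous $\phi$.

Let $\lambda'$ be the restriction of $\lambda$ to the set where $v_1\partial_1f=-v_2\partial_2f\ne0$. It is nonzero by (7) and (8). Let $I_1\times I_2$ be the smallest closed rectangle, possibly degenerate, that carries its $x$-marginal.

By (8), the positive and negative parts of $\partial_if\,v_i^2\lambda'$ have the same $x_i$-marginal. Their sum has the same null sets as $\lambda'$, so both marginals have both ends of $I_i$ in their support. The rectangle therefore contains a point with $x_i=\min I_i$ and $\partial_if\ge0$, and a point with $x_i=\max I_i$ and $\partial_if\le0$.

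By (7), along a coordinate line the derivative of $f$ vanishes at most once, and crosses from negative to positive. Hence the maps

$$B_1(x_2)=\operatorname*{argmin}_{I_1}f(\cdot,x_2),\qquad B_2(x_1)=\operatorname*{argmin}_{I_2}f(x_1,\cdot)$$

are single-valued and continuous. By the previous paragraph, $B_1:I_2\to I_1$ and $B_2:I_1\to I_2$ attain both endpoints, so they are onto.

Let $(a,b)$ maximize $f$ on the graph of $B_2$. Choose $b'$ with $B_1(b')=a$ and $a'$ with $B_2(a')=b'$. Then

$$f(a,b)\le f(a,b')\le f(a',b')\le f(a,b),$$

so $b'=b$. Thus $(a,b)$ minimizes $f$ in each variable separately. Condition (7) gives the second-order sufficient condition there, so $(a,b)$ is a strict local minimizer on $I_1\times I_2$.

It also maximizes $f$ on the connected graph of $B_2$. That graph is therefore a point, and so is $I_1\times I_2$. But then $\partial_1f\,v_1^2\lambda'$ is a nonzero measure of one sign, contrary to (8). □

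The use of best responses in this proof is related to Moulin's work on dominance solvability [11].

EXAMPLE 4.1. On $|x|,|y|\le\frac14$, $|z|\le1$, let

$$f=2z+z(x+y)+(1-2z^2)(x^2+y^2).$$

Here $f_z\ge1$. If $f_x$ or $f_y$ vanishes, then $|z|\le\frac12$, and the Hessian in $(x,y)$ is positive definite. So (7) holds.

Suppose that one separable homeomorphism convexified all sublevel sets. Taking the levels $\pm2$ on the slices $z=\pm1$ and intersecting, we see that it would convexify

$$\{(x,y)\mid |x+y|\le x^2+y^2\}$$

within the square. This set has interior points, and removing the origin disconnects it. No planar convex body has that property. Hence Theorem 4.1 fails in three variables.

The range transformation cannot be omitted either. The function $f(x,0,z)$ satisfies (7), but $f(x,0,1)+f(x,0,-1)=-2x^2$ is not convex in any parametrization of $x$.

Now let $\Gamma$ be a Jordan curve that meets each horizontal and vertical line in at most two points, and let $K$ be the closed region that it bounds. Each coordinate has a unique minimum and a unique maximum on $\Gamma$, and is strictly monotone on the two arcs between them. We call these four points, which need not be distinct, the *extreme points*.

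LEMMA 4.1. *If $\Gamma$ is a regular $C^2$ curve with no axis-parallel tangent away from its extreme points, then $K$ is hidden convex.*

*Proof.* The extreme points cut $\Gamma$ into at most four open monotone arcs. At a point of such an arc, the two outward coordinate rays miss $\operatorname{int}K$, because each coordinate line meets $\Gamma$ at most twice. Since $\operatorname{int}K$ is connected, it misses the quadrant between those rays. Each arc is thus a wall, and Theorem 2.1 applies. □

Let $\sigma$ exchange points of $\Gamma$ on the same vertical line, and let $\tau$ do so for horizontal lines. These are orientation-reversing involutions. The circle homeomorphism $T=\tau\sigma$ goes back to John [8].

We recall Poincaré's classification [9, Chapter 11]. If $T$ has periodic points, they have a common least period and all minimal sets are finite. Otherwise $T$ has a unique minimal set $\Lambda$, and every half-orbit accumulates at every point of $\Lambda$. In that case either $\Lambda$ is a Cantor set, or $\Lambda=\Gamma$ and $T$ is conjugate to an irrational rotation.

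We also use Denjoy's theorem in the following form [7, Chapter VI]. Suppose that an orientation-preserving bi-Lipschitz circle homeomorphism has one-sided derivatives whose logarithms have bounded variation. If it has no periodic point, then all its orbits are dense.

THEOREM 4.2. *Let $\Gamma$ be a Jordan curve meeting each axis-parallel line at most twice. The region $K$ is hidden convex if and only if either $T$ has a periodic point, or its unique minimal set $\Lambda$ contains an extreme point.*

*Proof. Necessity.* The condition is invariant under separable homeomorphisms, so we may assume that $K$ is convex. Suppose that the condition fails. The extreme points are then distinct, since a repeated one would be fixed by $T$.

Around each extreme point choose a short arc missing $\Lambda$, and replace it by the two chords joining its ends to that point. The new curve is convex. Its map $\tilde T$ agrees with $T$ on $\Lambda$, so $\tilde T$ has an infinite proper minimal set and hence no periodic point.

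On each of the four arcs of the new curve, the slope is monotone and bounded away from zero and infinity. Thus the logarithms of $|dx_1/ds|$ and $|dx_2/ds|$ have bounded variation, where $s$ is arclength. It follows that $\tilde T$ satisfies the hypotheses of Denjoy's theorem, a contradiction.

*Sufficiency.* We construct finite atomless measures $\mu_1,\mu_2$ of full support on $\Gamma$ with these properties:

- $\mu_1$ is $\sigma$-invariant and $\mu_2$ is $\tau$-invariant;
- away from the extreme points, $d\mu_2/d\mu_1$ is a positive smooth function of $\mu_1$-length.

This is enough. In the new coordinates $\chi_i(s)=\frac12\mu_i\{z\in\Gamma\mid z_i\le s\}$, the curve has slope $\pm d\mu_2/d\mu_1$, so Lemma 4.1 applies.

(Case i) *$T$ has periodic points, of least period $q$.* Let $P$ be the fixed set of $R=T^q$, and call the components of $\Gamma\setminus P$ gaps. Fix a parametrization of $\Gamma$. Let $\sigma_0,\tau_0$ agree with $\sigma,\tau$ on $P$ and be affine on the gaps. Since $(\tau_0\sigma_0)^q$ is the identity, they generate a finite group. Averaging the length measure makes them isometries.

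Choose a smooth vector field that vanishes exactly on $P$ and points, in each gap, in the direction in which $R$ moves points. Both $\sigma$ and $\tau$ conjugate $R$ to $R^{-1}$. Averaging with signs therefore preserves these directions and produces a field that is reversed by $\sigma_0$ and $\tau_0$.

Let $\Phi$ be its time-one map. Then $\sigma_0$ and $\Phi\tau_0$ are smooth involutions that agree with $\sigma$ and $\tau$ on $P$. Moreover, $(\Phi\tau_0\sigma_0)^q=\Phi^q$ moves points in the same directions as $R$.

These two actions of the infinite dihedral group are conjugate. Indeed, the stabilizer of a gap is generated either by $R$, or by two involutions whose product is $R$. A fundamental interval runs from a point to its image in the first case, and between the fixed points of the involutions in the second. In one gap of each orbit, match the fundamental intervals of the two actions by an increasing homeomorphism. Extend equivariantly, and use the identity on $P$. The result preserves cyclic order and is bijective, so it is a homeomorphism.

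Thus $\sigma$ and $\tau$ are smooth in some parametrization. If $\ell$ is its length measure, take $\mu_1=\ell+\sigma_*\ell$ and $\mu_2=\ell+\tau_*\ell$.

(Case ii) *$\Lambda=\Gamma$.* The unique $T$-invariant probability measure is invariant under both involutions, since they conjugate $T$ to $T^{-1}$. Use it for $\mu_1$ and $\mu_2$.

(Case iii) *$\Lambda$ is a Cantor set containing an extreme point $e$.* The involutions preserve $\Lambda$ and permute its gaps. No nonzero power of $T$ preserves a gap. Each orbit of gaps is therefore a chain, infinite in one or both directions, whose successive members are exchanged alternately by $\sigma$ and $\tau$. The first gap of a one-sided chain is preserved by one involution.

Enumerate the chains and choose an initial gap in each, taking the first gap when there is one. Along each infinite direction of the $N$th chain, mark a subsequence of later gaps that converges to $e$ and stays within distance $1/N$ of $e$. This is possible because half-orbits accumulate at $e$ and the diameters of distinct gaps tend to zero. The marked gaps accumulate only at $e$.

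On each initial gap let $\mu_1=\mu_2$ be a finite atomless measure of full support, symmetric if an involution preserves that gap. Proceed along the chain, transporting $\mu_1$ by $\sigma$ and $\mu_2$ by $\tau$. On an unmarked gap, let the other measure equal the transported one. On a marked gap, obtain the other measure by multiplying the transported one by a density. Take this density positive, smooth in the transported length, and equal to one near both ends.

The new mass on a marked gap can be made as small as we wish. Only finitely many gaps lie between successive marked ones, so we can give each chain finite total mass. Rescale both measures on the $N$th chain by a common factor to make that mass at most $2^{-N}$, and give $\Lambda$ mass zero.

The gaps are dense, so both measures have full support. Their density ratio is one outside the marked gaps, and is smooth away from $e$. □

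EXAMPLE 4.2. The obstruction does occur. Take two reflections of a circle whose product is an irrational rotation. Following Denjoy's construction, replace every point in the orbits of their four fixed points by an interval, with summable lengths. Extend the reflections affinely to involutions $\sigma,\tau$.

Let $x_1,x_2$ be the quotient maps of the new circle by $\sigma$ and $\tau$, each onto an interval. Since $\tau\sigma$ has no fixed point, $(x_1,x_2)$ is injective. Its image meets each axis-parallel line at most twice. The extreme points are midpoints of inserted intervals, and so lie outside the minimal set. By Theorem 4.2, the enclosed region is not hidden convex.

The idea of concentrating the distortion of a Denjoy map near an exceptional point, used in Case iii, is in the spirit of Hall [6].

## 5. Epilogue

For regular connected feasible sets with monotone $C^2$ constraints, Theorem 3.3 says which constraint types make curvature irrelevant. Within $\mathcal B$, $\mathcal P$ and $\mathcal N$, curvature affects the choice of transformation but not its existence. For every family of types contained in none of these, hidden convexity can fail even when all intersections with boxes are connected.

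These are existence results, and the distortion of the transformations may be very large. Estimating the least possible distortion would be a first step toward using them in algorithms. We also leave open the extension of Theorem 4.2 to continuous two-variable constraints in three or more variables.
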